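# A Sharp Threshold for Robust Short-Lag Topology Inference in Partially Observed Laplacian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric diffusion network with hidden nodes, the observed subgraph can be recovered from the difference of the lag-one and lag-three covariances, as shown by Chen, Wang and Shen. We ask when the third lag can be avoided in their model, a Gaussian vector autoregression with weight $\mu$ and Laplacian parameter $\lambda$. For estimators that must work on every graph and tolerate arbitrarily small calibration errors, the answer is given by an explicit threshold $\mu_c(\lambda)$. Above it, lags zero and one recover the subgraph on the observed set $S$ from $O(d^2\log|S|)$ samples, given the maximum degree $d$. At or below it, for large $d$, every function of the sample covariances at lags zero, one and two needs $\exp(\Omega(N/d^2))$ samples on graphs with at most $N$ nodes. Lag three still needs only $O(d^2\log|S|)$. The threshold vanishes exactly for $\lambda\le 2/3$, and its largest value is $1-1/\sqrt2$. Both constants remain sharp under perfect calibration.

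## 1 Introduction

Topology inference under partial observability asks which of the monitored nodes of a network are adjacent. The difficulty is that paths through hidden nodes also create correlations and may imitate an edge.

The Granger, one-lag and residual estimators use only the covariances at lags zero and one. They are structurally consistent on large Erdős–Rényi graphs with concentrated degrees [1], although hidden components can mislead Granger analysis in general [2]. Chen, Wang and Shen [3] found that the lag-one covariance minus the lag-three covariance is proportional to the combination matrix, whatever the hidden nodes are. Their identity underlies the separability guarantee for covariance features in [4], which requires lags up to at least three, and the extension to colored noise in [5].

These results leave open whether the third lag is needed. The Laplacian rule is rigid, since all edges carry the same weight, so a nonlinear use of shorter lags might succeed on every graph. To our knowledge, neither such an estimator nor a lower bound against all such estimators was known. The contributions of this work are as follows.

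- We find an explicit curve $\mu_c(\lambda)$ above which lags zero and one suffice on every graph of known maximum degree. The estimator tolerates small errors in $(\mu,\lambda)$ and weak sensor noise.
- On and below the curve, for any positive tolerance and large degree, we construct networks that disagree on an observed edge but that lags zero, one and two cannot distinguish without exponentially many samples. In this region the lag used in [3] cannot be shortened.
- With exactly known parameters and noiseless sensors, we prove the same lower bound on a subregion. It reaches both ends of the curve and contains the parameters $(\mu,\lambda)=(0.1,0.99)$ used in the experiments of [3].

Two tools come from earlier work. Hidden nodes are eliminated by a Schur complement, as in latent-variable graphical models [6]. Exponential precision is obtained from contracting maps whose images cover a neighborhood, an idea of Bezáková, Galanis, Goldberg and Štefankovič [7].

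**Notations:** $Z_{TH}$ is the submatrix of $Z$ with rows in $T$ and columns in $H$, and $Z_T=Z_{TT}$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1_U$ is the indicator vector of $U$. Constants never depend on the graph, its degree or the sample size.

## 2 Problem Formulation

Let $G$ be the adjacency matrix of a simple undirected graph with $N$ nodes and Laplacian $L$. As in [3], $d=1+\max_k\deg(k)$, and

$$y_{t+1}=Ay_t+\mu x_{t+1},\qquad y_0=\mu x_0,$$

where the $x_t$ are independent $\mathcal N(0,I)$ vectors and $0<\mu<1$.

**Assumption 1.** $A$ follows the Laplacian rule with $0<\lambda\le1$, that is,

$$A=aI+bP,\qquad P=I-L/d,\qquad a=(1-\mu)(1-\lambda),\qquad b=(1-\mu)\lambda .$$

The matrix $P$ is symmetric and stochastic. The stationary covariances are $R_k=\mu^2A^k(I-A^2)^{-1}$, so

$$R_1-R_3=\mu^2A,\qquad R_0-R_2=\mu^2I,\qquad R_0\pm R_1=\mu^2(I\mp A)^{-1}.\tag{1}$$

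On a set $S$ of at least two nodes we observe $o_t=[y_t]_S+\tau x'_t$, where the $x'_t$ are further independent standard normal vectors. Put

$$\widehat R_k=\frac1n\sum_{t=1}^n o_{t+k}o_t^T .$$

A *short-lag estimator* of $G_S$ is any function of $(\widehat R_0,\widehat R_1,\widehat R_2)$. It may depend on $n$, $d$ and the nominal parameters $(\mu,\lambda)$. This class contains the three estimators of [1] followed by any clustering method.

We say that the *tolerance* is $\varepsilon\in[0,1]$ if the true parameters $(\mu',\lambda',\tau)$ may differ from $(\mu,\lambda,0)$ by at most $\varepsilon$ in each coordinate. Tolerance $0$ is the model of [3] with $\mu$, $\lambda$ and $d$ all known.

## 3 Main Results

We first describe the information contained in the short lags. We then define the threshold and give the results on each side of it.

### 3.1 Information in the Short Lags

Define

$$u=\frac{1-a}{b}=1+\frac{\mu}{(1-\mu)\lambda},\qquad v=\frac{1+a}{b}=u+\frac2\lambda-2,\qquad z_+=u,\quad z_-=-v .$$

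For a pair $T=\{i,j\}$ with complement $H$, and for real $|z|>1$, let

$$D(z)=d\left[P_T+P_{TH}(zI-P_H)^{-1}P_{HT}\right].$$

**Proposition 1.** *The matrices $\Sigma_\pm=\mu^{-2}[R_0\pm R_1]_T$ satisfy*

$$\Sigma_\pm^{-1}=(1\mp a)I\mp\frac bd\,D(z_\pm).\tag{2}$$

*Let $N_i,N_j$ be the neighborhoods of $i,j$ in $H$. Put $Q=P_H$, $f_1=\mathbf 1_{N_i}/\sqrt d$, $f_2=\mathbf 1_{N_j}/\sqrt d$ and $\theta=f_1^Tf_2$. Then*

$$D_{ij}(z)=G_{ij}+f_1^T(zI-Q)^{-1}f_2,\tag{3}$$

$$0\le f_1^TQ^kf_2\le1\quad(k\ge0),\qquad f_1^TQf_2\le1-\theta(1-\theta).\tag{4}$$

*Proof.* Since $I\mp A=\pm b(z_\pm I-P)$, equation (2) follows from (1) and the Schur complement formula. Equation (3) is the definition of $D$. The first part of (4) holds because $Q,f_1,f_2$ are entrywise nonnegative with norms at most one.

For the second part, let $J=N_i\cap N_j$, so that $|J|=\theta d$. By symmetry,

$$d\,f_1^TQf_2=\sum_{k\in N_i\setminus J}\ \sum_{l\in N_j\setminus J}P_{kl}+\sum_{k\in J}\ \sum_{l\in N_i\cup N_j}P_{kl}\le(1-\theta)^2d+\theta d ,$$

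because the off-diagonal entries of $P$ are at most $1/d$ and its rows sum to one. ∎

**Remark 1.** By (3), hidden paths imitate an edge when they contribute an extra $1$ at both $z_+$ and $z_-$. If $N_i$ and $N_j$ are the sides of a complete bipartite graph with about $d$ nodes per side, they contribute about $1/(z^2-1)$. For $\lambda=1$, this equals $1$ at both points when $\mu=1-1/\sqrt2$. For $\lambda<1$ the two values differ, and the graph containing the edge must compensate with hidden paths of its own.

### 3.2 The Critical Curve

Let $(s,q)$ move from $(0,0)$ to $(1,0)$ with $q=0$, and then towards $(1,1)$ with $s=1$ and $q<1$. Along this path consider the equation

$$\frac1{z^2-1}=1+\frac{sz}{z^2-q}.\tag{5}$$

For $z=u_c>1$ and $z=-v_c<-1$, it reads

$$(u_c^2-1)\Big(1+\frac{su_c}{u_c^2-q}\Big)=1,\qquad \frac1{v_c^2-1}+\frac{sv_c}{v_c^2-q}=1 .$$

The first left side increases in $u_c$, the second decreases in $v_c$, and both increase along the path. Hence the two roots exist and are unique. Along the path, $u_c$ decreases strictly from $\sqrt2$ towards $1$, and $v_c$ increases strictly from $\sqrt2$ towards $2$. The points $(u_c,v_c)$ form the *critical curve*.

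For $2/3<\lambda\le1$, take the unique point of the curve with $v_c-u_c=2/\lambda-2$, and define

$$\mu_c(\lambda)=\frac{2(u_c-1)}{u_c+v_c}.$$

This is the value of $\mu$ at which $(u,v)$ lies on the curve. Put $\mu_c(\lambda)=0$ for $\lambda\le2/3$. Then $\mu_c$ is nondecreasing, and $\mu_c(1)=1-1/\sqrt2$.

Whenever $v<2u$, there are a unique $(s,q)$ and a unique $\sigma>0$ with

$$(u,v)=\sigma\,(u_c,v_c).\tag{6}$$

Both $u$ and $v$ increase with $\mu$, and no point of the curve exceeds another in both coordinates. Consequently, $\mu<\mu_c(\lambda)$ implies $v<2$ and $\sigma<1$. Likewise, $\mu>\mu_c(\lambda)$ implies $v>2$ or $\sigma>1$.

### 3.3 Recovery above the Threshold

A *test* is a triple $(w_+,w_-,\vartheta)$. Its value on a pair is $W=w_+D_{ij}(z_+)+w_-D_{ij}(z_-)$.

**Proposition 2.** *If $\mu>\mu_c(\lambda)$, there are $\gamma>0$ and at most two tests, depending only on $(\mu,\lambda)$, with the following property in every graph. If $G_{ij}=1$, then $W\ge\vartheta$ for each test. If $G_{ij}=0$, then $W\le\vartheta-\gamma$ for at least one test.*

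The tests are constructed in Section 6.1. They lead to the following method.

> **Algorithm 1:** Inference from lags zero and one
>
> **Input:** $\widehat R_0,\widehat R_1,\mu,\lambda,d$. **Output:** an estimate of $G_S$.
>
> For each pair $T=\{i,j\}\subset S$:
> 1. Compute $\widehat D_\pm=\mp\frac{d\mu^2}{b}\big[([\widehat R_0\pm\widehat R_1]_T)^{-1}\big]_{ij}$.
> 2. Declare an edge if $w_+\widehat D_++w_-\widehat D_->\vartheta-\gamma/2$ for each test.

**Theorem 1.** *Under Assumption 1, let $\mu>\mu_c(\lambda)$. There are $\varepsilon,C>0$, depending only on $(\mu,\lambda)$, such that the following holds at tolerance $\varepsilon$. For every graph, every $S$ and every $\eta\in(0,1)$, Algorithm 1 returns $G_S$ with probability at least $1-\eta$ whenever*

$$n\ge Cd^2\log(|S|/\eta).$$

**Remark 2.** By (1) and the standard concentration bound in Lemma 1, thresholding $\widehat R_1-\widehat R_3$ at $\mu^2b/(2d)$ has the same guarantee for every $(\mu,\lambda)$. Up to scaling and a shift of the summation range, this matrix is the estimator of [3].

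### 3.4 Lower Bounds

**Theorem 2.** *Under Assumption 1, let $0<\mu\le\mu_c(\lambda)$ and $\varepsilon,\eta\in(0,1)$. There are $d_0,C$ such that, for all $d\ge d_0$ and $n\ge2$, there exist connected graphs $G^0,G^1$, each with true parameters within tolerance $\varepsilon$, for which:*

1. *both graphs have degree parameter $d$ and at most $Cd^2\log n$ nodes;*
2. *$S=\{1,2\}$, $G^0_{12}=0$ and $G^1_{12}=1$;*
3. *the two laws of $(\widehat R_0,\widehat R_1,\widehat R_2)$ are within total variation distance $\eta$.*

*If $\widehat R_2$ is omitted, one can take $\tau=0$ in both networks.*

Every short-lag estimator therefore errs with probability at least $(1-\eta)/2$ on one of the two networks. To be reliable on all graphs with degree parameter $d$ and at most $N$ nodes, it needs $\exp(\Omega(N/d^2))$ samples. In part of the region, no calibration error is needed for this conclusion.

**Theorem 3.** *Under Assumption 1, the conclusion of Theorem 2 holds with $\varepsilon=0$ if either*

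*(a) $v<2u$ and $\sigma(1+s)<1$ in (6), or*

*(b) $9u(u-1)<2-v$.*

The proofs of Theorems 1–3 are in the supplementary material.

Condition (a) covers $\lambda=1$ with any $\mu<1-1/\sqrt2$, since then $s=0$. Condition (b) covers any $\lambda>2/3$ once $\mu$ is small, since $(u,v)\to(1,2/\lambda-1)$ as $\mu\to0$. Thus short lags suffice for every $\lambda$ when $\mu>1-1/\sqrt2$, and for every $\mu$ when $\lambda\le2/3$. Neither constant can be improved, even under perfect calibration.

**Table 1:** Worst-case sample sizes for exact recovery. The lower bounds require $d\ge d_0$.

| Lags | Parameters | Tolerance | Samples |
|---|---|---|---|
| 1, 3 | all | small | $O(d^2\log\lvert S\rvert)$ |
| 0, 1 | $\mu>\mu_c(\lambda)$ | small | $O(d^2\log\lvert S\rvert)$ |
| 0, 1, 2 | $\mu\le\mu_c(\lambda)$ | any $\varepsilon>0$ | $\exp(\Omega(N/d^2))$ |
| 0, 1, 2 | (a) or (b) | $0$ | $\exp(\Omega(N/d^2))$ |

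In general, Theorem 3 cannot be strengthened to give two finite graphs with equal covariances. There is an arithmetic obstruction.

**Proposition 3.** *Let $(\mu,\lambda)=(0.1,0.99)$, $\varepsilon=0$ and $11\nmid d$. Then $[R_0]_{ij}$ determines $G_{ij}$. On graphs with at most $N$ nodes, a function of $\widehat R_0$ recovers $G_S$ with probability at least $1-\eta$ when $n\ge C(1000d)^{8N}\log(|S|/\eta)$.*

*Proof.* Work in the ring of rationals whose denominators are prime to $11$. We have $A=0.9I-wL$, where $w=891/(1000d)$ is divisible by $11$ but not by $121$. Since $0.19$ and $1.8$ are units,

$$(I-A^2)^{-1}\equiv0.19^{-1}I-1.8\cdot0.19^{-2}\,wL\pmod{121}.$$

Hence an off-diagonal entry is divisible by $121$ exactly when $G_{ij}=0$.

The integer matrix $(1000d)^2(I-A^2)$ has positive determinant at most $(1000d)^{2N}$. Distinct attainable values of $[R_0]_{ij}/\mu^2$ therefore differ by at least $(1000d)^{-4N}$. Round to the nearest attainable value and apply Lemma 1. ∎

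## 4 Numerical Examples

The values in this section are evaluations of formulas, and no simulation is involved. The part $q=0$ of the curve ends at $(u_c,v_c)=(2\cos\frac{2\pi}7,2\cos\frac\pi7)$, where $\lambda\approx0.783$. For larger $\lambda$, equation (12) below gives

$$\mu_c(\lambda)=1-\frac{2+\delta}{\sqrt{6+\delta^2+2\sqrt{1+4\delta^2}}},\qquad\delta=\frac2\lambda-2 .$$

| $\lambda$ | $\le2/3$ | 0.8 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|
| $\mu_c(\lambda)$ | 0 | 0.170 | 0.226 | 0.286 | 0.293 |

The experiments of [3] use $(\mu,\lambda)=(0.1,0.99)$, for which $u=991/891<1.12$ and $v/u=1009/991<1.02$. At $(s,q)=(0.1,0)$, substitution in (5) gives $1.38<u_c<1.40$ and $v_c>1.43$, so $v_c/u_c>1.02$. The point in (6) therefore has $s<0.1$ and $u_c>1.38$, which gives $\sigma(1+s)<0.9$.

Hence Theorem 3 applies to these parameters. Together with Proposition 3, it shows that for fixed large $d$ prime to $11$, the worst-case short-lag sample size under perfect calibration is $e^{\Theta(N)}$. With lag three it is $O(\log|S|)$. This is consistent with the good performance of short-lag estimators on Erdős–Rényi graphs, since our graphs are specially constructed.

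## 5 Conclusion

For the Laplacian rule, large degree and arbitrarily small positive tolerance, the third lag of [3] is needed for a sample size independent of the hidden network exactly when $\mu\le\mu_c(\lambda)$. Under perfect calibration, the constants $2/3$ and $1-1/\sqrt2$ remain sharp. We have not determined the perfect-calibration boundary for $2/3<\lambda<1$, which may lie strictly below $\mu_c$.

## 6 Supplementary Material

**Notations:** $\phi_o$ and $\phi_e$ are the odd and even parts of a function $\phi$. A leaf is a node of degree one.

### 6.1 Proof of Proposition 2

Suppose first that $v>2$. Expanding (3) in powers of $Q$ and using (4) gives

$$-\frac v{v^2-1}\le D_{ij}(-v)-G_{ij}\le\frac1{v^2-1}.$$

This interval has length $1/(v-1)<1$, so the test $(0,1,1-v/(v^2-1))$ works.

**Reduction to the curve.** Otherwise (6) holds with $\sigma>1$. Divide $Q,u,v$ by $\sigma$, and divide $f_1,f_2$ by $\sqrt\sigma$. This leaves (3) unchanged at $z_\pm$ and puts $(u,v)$ on the curve. We keep the same symbols for the rescaled objects, including $\theta=f_1^Tf_2$. With $\varepsilon_0=1-1/\sigma$, the norm bounds and (4) give

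$$\|f_1\|\|f_2\|\le1-\varepsilon_0,\qquad f_1^TQf_2\le1-\theta(1-\theta)-\varepsilon_0 .\tag{7}$$

If $\chi(-1)\le\chi\le\chi(1)$ on $[-1,1]$, then $\|\chi(Q)-\chi_e(1)I\|\le\chi_o(1)$. Hence

$$f_1^T\chi(Q)f_2\le\theta\chi_e(1)+(1-\varepsilon_0)\chi_o(1).\tag{8}$$

For positive $w_\pm$, we have $W=(w_++w_-)G_{ij}+f_1^T\phi(Q)f_2$, where

$$\phi(p)=\frac{w_+}{u-p}-\frac{w_-}{v+p},\qquad \phi_e(p)=\psi(p^2),\qquad\psi(r)=\frac{w_+u}{u^2-r}-\frac{w_-v}{v^2-r}.$$

The function $\phi$ is increasing on $[-1,1]$, and $\phi_o$ has nonnegative Taylor coefficients. Equation (5) gives

$$\phi_o(1)=w_++w_-+s\,\psi(q).\tag{9}$$

**Tangent tests.** For $v>u$ and $r_0\in[0,1]$, define the tangent test at $r_0$ by

$$w_+=\frac{(u^2-r_0)^2}{u(v^2-u^2)},\qquad w_-=\frac{(v^2-r_0)^2}{v(v^2-u^2)},\qquad\vartheta=w_++w_--1 .$$

Then

$$\psi=\omega-1,\qquad \omega(r)=\frac{(r-r_0)^2}{(u^2-r)(v^2-r)}.$$

The function $\omega$ is below $1$ on $[0,r_0]$ and increases on $[r_0,1]$. If $\omega(1)\le1$, it follows that $|\psi|\le1$ on $[0,1]$. Since $f_1^T\phi_o(Q)f_2\ge0$, every edge then has $W\ge\vartheta$. By (8) and (9), a non-edge has $W\le\vartheta-\varepsilon_0\phi_o(1)$ provided that

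$$s\,(1-\omega(q))+\theta\,(1-\omega(1))\ge1 .\tag{10}$$

**The case $s=1$.** Take $r_0=q$. Then (10) follows from $\omega(1)\le1$, which is the inequality

$$(1-q)^2\le(u^2-1)(v^2-1).\tag{11}$$

Substitution in (5) at $(s,q)=(1,0)$ and monotonicity give $u<5/4$ and $v^2>3$. With $U=u^2-1<9/16$, equation (5) gives

$$1-q=U\,\frac{u-1+U}{1-U}<2U .$$

Since $(1-q)^2\le1-q$, this proves (11).

**The case $q=0$.** Write $\Pi=uv$ and $\delta=v-u$. Equation (5) says that $u/(u^2-1)=u+s$ and $v/(v^2-1)=v-s$. Adding these gives $(u^2-1)(v^2-1)=\Pi-1$, and the left side also equals $(\Pi-1)^2-\delta^2$. Together with the difference of the two instances of (5), this yields

$$\delta^2=(\Pi-1)(\Pi-2),\qquad s(\Pi-1)=\Pi\delta .\tag{12}$$

Since $s\le1$, we get $\Pi^2(\Pi-2)\le\Pi-1\le\Pi^2/4$. Thus $2\le\Pi\le9/4$ and $\delta\le1-1/\Pi\le5/9$.

The first test is $(w_+,w_-,\vartheta)=(\frac u{u+v},\frac v{u+v},1)$. For this test,

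$$\phi(p)=\frac p{\Pi-\delta p-p^2},\qquad\phi_o(1)=1,\qquad\phi_e(1)=\frac s\Pi .$$

The Taylor coefficients $(u^{-k}-(-v)^{-k})/(u+v)$ of $\phi$ are nonnegative. Hence every edge has $W\ge1$.

To treat non-edges, we bound the slopes of the chords of $\phi$ at $\pm1$. For $-1<p\le1$, the quotients

$$\frac{1+p}{\phi(p)-\phi(-1)}\qquad\text{and}\qquad\frac{1+p}{\phi(1)-\phi(-p)}$$

are equal, with $k=1-\delta$ and $k=1+\delta$ respectively, to

$$(\Pi-k)\Big(1+\frac{p(k-p)}{\Pi-p}\Big)\le\Pi-k+\frac{k^2}4 .$$

The inequality holds because $0<k<\Pi$, and $p(k-p)>0$ only when $0<p<k$. For both values of $k$,

$$k-\frac{k^2}4\ge\frac{(1-\delta)(3+\delta)}4\ge\frac1{2+\delta}\ge\frac1{\Pi+\delta}.$$

Here the middle step is $\delta+4\delta^2+\delta^3\le2$, which holds for $\delta\le5/9$.

All these chords therefore have slope at least $\kappa=(\Pi-\frac1{\Pi+\delta})^{-1}$, so (8) applies to $\chi(p)=\phi(p)-\kappa p$. Using (7), every non-edge satisfies

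$$W\le1-\kappa\varepsilon_0+\theta\Big(\frac s\Pi-\kappa(1-\theta)\Big).$$

The first test thus rejects the non-edge with margin $\kappa\varepsilon_0$ unless

$$1-\theta<s-\frac s{\Pi(\Pi+\delta)}.\tag{13}$$

Condition (13) is impossible if $s=0$. If $s>0$, add the tangent test at $r_0=\Pi/(\Pi+\delta)$. By (12),

$$s\,\omega(0)+\omega(1)=\frac s{(\Pi+\delta)^2}+\frac{\delta^2}{(\Pi+\delta)^2(\Pi-1)}=\frac s{\Pi(\Pi+\delta)}.$$

Hence $\omega(1)\le1$, and (13) implies (10). Every non-edge is therefore rejected by one of the two tests with a fixed margin. ∎

### 6.2 Proof of Theorem 1

The stacked states are obtained from the stacked inputs by the matrix $\mu(I-Z\otimes A)^{-1}$, where $Z$ is the time shift. Since $\|A\|\le1-\mu$, the covariance $\Gamma$ of the stacked observations $o$ satisfies

$$\tfrac14\mu^2I\preceq\Gamma\preceq(1+\tau^2)I .\tag{14}$$

Consider a linear combination, with unit coefficient vector, of the 15 distinct entries of $[\widehat R_0]_T,\dots,[\widehat R_3]_T$ for a pair $T$. The monomials involved are distinct. The combination therefore equals $o^TMo$ for a symmetric $M$ with

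$$\|M\|\le\frac4n,\qquad\frac1{2n}\le\|M\|_F^2\le\frac1n .\tag{15}$$

Let $R^o_k$ be $[R_k]_S$, with $\tau^2I$ added when $k=0$. Since $\mathbb E[y_{t+k}y_t^T]=\mu^2A^k\sum_{j\le t}A^{2j}$, summing the geometric tails gives

$$\|\mathbb E\widehat R_k-R^o_k\|\le1/n .\tag{16}$$

**Lemma 1.** *There is an absolute constant $C$ with the following property. If $\tau\le1$, $0<r\le1$ and $n\ge Cr^{-2}\log(|S|/\eta)$, then with probability at least $1-\eta$, all entries of $\widehat R_k-R_k^o$, $0\le k\le3$, are at most $r$ in absolute value.*

*Proof.* The Hanson–Wright inequality [8] states that, for a standard normal vector $x$ and an absolute constant $c>0$,

$$\Pr\big(|x^TBx-\operatorname{Tr}B|>r\big)\le2\exp\big(-c\min\{r^2/\|B\|_F^2,\ r/\|B\|\}\big).$$

Apply it at level $r/2$ to $B=\Gamma^{1/2}M\Gamma^{1/2}$. Then use (14)–(16) and a union bound. ∎

Now let the true parameters be within a small tolerance $\varepsilon$. The true matrices $[R_0\pm R_1]_T$ have eigenvalues in $[\mu'^2/2,\mu']$. By (2) and (3), their off-diagonal entries are $O(1/d)$.

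Apply Lemma 1 with $r=\varepsilon/d$. Passing to $[\widehat R_0\pm\widehat R_1]_T$ changes the off-diagonal entries by $O(\varepsilon/d)$ and the determinants by $O(\varepsilon)$. The formula for a $2\times2$ inverse then gives

$$\widehat D_\pm=D_{ij}(z'_\pm)+O(\varepsilon),$$

where $z'_\pm=z_\pm+O(\varepsilon)$ corresponds to $(\mu',\lambda')$. By (3), the derivative of $D_{ij}$ is at most $(|z|-1)^{-2}$ in absolute value. Thus $\widehat D_\pm=D_{ij}(z_\pm)+O(\varepsilon)$. For small $\varepsilon$, each test value changes by less than $\gamma/2$, and Proposition 2 completes the proof. ∎

### 6.3 Blocks and Chains

For $T=\{1,2\}$, different components of the hidden graph contribute additively to $D(z)$. Blocks will fix its leading term, and chains will remove the remaining error.

**Blocks.** Let $0\le h\le m<1$ and $0\le\beta\le1-h$. The block $(m,h,\beta)$ has two sets $U,U'$ of $\lfloor md\rfloor$ nodes, joined by a $\lfloor hd\rfloor$-regular bipartite graph. Each of these nodes carries $\max\{0,\lfloor(1-h-\beta)d\rfloor-3\}$ leaves. If $h=0$, we omit $U'$. We call $m$ the *mass* of the block.

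A block can be attached in three ways.

| Attachment | Description | Limiting contribution to $D_{12}(z)$ |
|---|---|---|
| crossed | node 1 is joined to all of $U$, node 2 to all of $U'$ | $\dfrac{mh}{(z-\beta)^2-h^2}$ |
| straight | both nodes are joined to all of $U$ | $\dfrac{m(z-\beta)}{(z-\beta)^2-h^2}$ |
| split | each node is joined to the set $U$ of its own copy | $0$ |

In all three cases, the limiting contribution to each diagonal entry of $D(z)$ is $m(z-\beta)/((z-\beta)^2-h^2)$.

To verify these limits as $d\to\infty$, note that the nodes of $U\cup U'$ have degree at most $d-1$ and diagonal entry $\beta+O(1/d)$ in $P$. Eliminating the $\ell$ leaves of a node adds

$$\frac{\ell}{d^2(z-1+1/d)}=O(1/d)\tag{17}$$

to that entry. The vector $(zI-P_H)^{-1}\mathbf 1_U$ is constant on $U$ and on $U'$. Its limiting values $\xi,\xi'$ solve

$$(z-\beta)\xi-h\xi'=1,\qquad (z-\beta)\xi'=h\xi ,$$

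and the contributions are $m\xi$ and $m\xi'$. The convergence is locally uniform on $|z|>1$.

**Chains.** Fix $0<\nu\le1/10$. A chain has layers $V_1,\dots,V_{K+1}$ of $\lfloor\nu d\rfloor$ nodes each. The layers $V_j$ and $V_{j+1}$ are joined by a $k_j$-regular bipartite graph, and each node of $V_j$ carries $\ell_j$ leaves. All nodes of $V_1$ are joined to the same $k_0\in\{1,2\}$ observed nodes.

The *response* $g_1(z)$ of the chain is the common value of $(zI-P_H)^{-1}\mathbf 1_{V_1}$ on $V_1$. Eliminating the layers from the far end gives

$$g_j=\frac1{z-\beta_j(z)-(k_j/d)^2g_{j+1}},\qquad k_{K+1}=0 .\tag{18}$$

Here $\beta_j(z)$ is $1-(k_{j-1}+k_j+\ell_j)/d$ plus the correction (17).

**Lemma 2.** *There are numbers $g^*_\pm$ and $\varepsilon_1>0$ such that the following holds for all large $d$ and all $K\ge1$. If $|z'_\pm-z_\pm|\le\varepsilon_1$ and the targets $g_\pm$ satisfy $|g_\pm-g^*_\pm|\le\varepsilon_1$, then some chain with $K+1$ layers and degrees below $d$ has*

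$$|g_1(z'_\pm)-g_\pm|\le6\cdot2^{-K}.$$

*Proof.* For $|z|>1$, $\beta\in[0.4,0.6]$ and $0\le h\le0.1$, the map $g\mapsto1/(z-\beta-h^2g)$ sends $[-3,3]$ into $(-3,3)$ and is $\frac12$-Lipschitz. Let $g^*_\pm$ be its fixed point for $(z,\beta,h)=(z_\pm,\frac12,\frac\nu2)$. Then $g^*_+>0>g^*_-$.

Given the targets, solve the two equations

$$\beta+h^2g^*_\pm=z'_\pm-1/g_\pm$$

for $(\beta,h^2)$. This linear system is nonsingular, and its solution depends continuously on the data. For small $\varepsilon_1$, we therefore have $\beta\in[0.45,0.55]$ and $h\in[\nu/3,2\nu/3]$.

Put $k_1=\lfloor hd\rfloor$ and $\ell_1=\lfloor(1-\beta)d\rfloor-k_0-k_1$. The latter is nonnegative whenever $k_0\le\nu d$. Then $\beta_1(z'_\pm)=\beta+O(1/d)$. The values of $g_2$ that make (18) return exactly $g_\pm$ are thus $g^*_\pm+O(1/d)$, uniformly over the targets.

For large $d$, these values are again admissible targets, so the step can be repeated $K$ times. Give the nodes of the last layer degree $\lfloor d/2\rfloor$. The response and the target of that layer both lie in $[-3,3]$. The $K$ contractions then give the stated bound. ∎

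### 6.4 Indistinguishable Networks

A *design* is a finite list of attached blocks with total mass below one. Let $F(z)$ be the sum of their limiting contributions to $D_{12}(z)$.

**Lemma 3.** *Suppose that two designs satisfy*

$$F_0(z_\pm)=1+F_1(z_\pm).\tag{19}$$

*If $\lambda<1$, the conclusion of Theorem 2 holds for every $\varepsilon>0$. If the designs have the same blocks and differ only in their attachments, it holds with $\varepsilon=0$, including when $\lambda=1$.*

*Proof.* **Step 1: the graphs.** Choose $\nu\le1/10$ so that both total masses are below $1-4\nu$. Put $d_S=\lfloor(1-\nu)d\rfloor$ and $K=\lceil\log_2n\rceil$. The graph $G^k$ consists of nodes 1 and 2, adjacent exactly when $k=1$, together with:

- the blocks of design $k$;
- one chain attached to both nodes, and two identical chains attached to one node each;
- for each of the two nodes, one further neighbor carrying $d-2$ leaves;
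- enough leaves at nodes 1 and 2 to make their degrees $d_S$.

For large $d$, these graphs are connected, have degree parameter exactly $d$, and have $O(d^2K)$ nodes.

Let $E_\pm=D(z_\pm)-(d-d_S)I$, which has equal diagonal entries. Let $\alpha=A_{11}=(1-\mu)(1-\lambda d_S/d)$, which has a limit in $(0,1)$. Equation (2) becomes

$$\Sigma_\pm^{-1}=(1\mp\alpha)I\mp\frac bd\,E_\pm .\tag{20}$$

A tilde will indicate that the chain responses are replaced by their targets. By Lemma 2, this changes $E_\pm$ and $\Sigma_\pm$ by $O(1/n)$.

Suppose that all targets equal $g_\pm^*$ and that the parameters tend to $(\mu,\lambda)$ as $d\to\infty$. Then $\widetilde E^k_\pm$ converges to a limit $\overline E^k_\pm$. By (19),

$$\overline E^1_\pm=\overline E^0_\pm+\Delta_\pm I$$

for some numbers $\Delta_\pm$. If the designs have the same blocks, then $\Delta_\pm=0$.

We keep these targets and the nominal parameters for $G^0$. In $G^1$, moving the target of the common chain adds a multiple of the all-ones matrix to $\widetilde E^1_\pm$. Moving the target of the other two chains adds a multiple of $I$. In both cases the multiple is $\lfloor\nu d\rfloor/d$ times the displacement. By Lemma 2, for large $d$ we can therefore prescribe $\widetilde E^1_\pm$ to be any symmetric matrices with equal diagonal entries that tend to $\overline E^1_\pm$.

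**Step 2: matching the covariances.** If the blocks are the same, use the nominal parameters in $G^1$ and prescribe $\widetilde E^1_\pm=\widetilde E^0_\pm$. By (1) and (20), the observed covariances at lags $0,1,2$ agree up to $O(1/n)$.

In the general case, with $\lambda<1$, we absorb $\Delta_\pm$ into the parameters. Put $\iota=1$ if lag two is included and $\iota=0$ otherwise. Define $\Psi_\pm(\mu,\alpha)=\mu^2\big((1\mp\alpha)^{-1}-\iota\big)$. Expanding (20) gives

$$\mu^2(\widetilde\Sigma^0_\pm-\iota I)=\Psi_\pm(\mu,\alpha)I\pm\frac{\mu^2b}{d(1\mp\alpha)^2}\widetilde E^0_\pm+O(d^{-2}).\tag{21}$$

Since $|\Psi_+/\Psi_-|=(1+\alpha)/(1-\alpha)$, the map $(\Psi_+,\Psi_-)$ has a smooth local inverse. Hence there is $(\mu',\alpha')=(\mu,\alpha)+O(1/d)$ with

$$\Psi_\pm(\mu',\alpha')=\Psi_\pm(\mu,\alpha)\mp\frac{\mu^2b\,\Delta_\pm}{d(1\mp\alpha)^2}.$$

Define $\lambda'$ by $\alpha'=(1-\mu')(1-\lambda'd_S/d)$. Then $\lambda'=\lambda+O(1/d)$ lies in $(0,1)$ for large $d$. We give $G^1$ the parameters $(\mu',\lambda')$ and require

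$$\mu'^2(\widetilde\Sigma^1_\pm-\iota I)=\mu^2(\widetilde\Sigma^0_\pm-\iota I).\tag{22}$$

By (20) and (21), this prescribes $\widetilde E^1_\pm=\widetilde E^0_\pm+\Delta_\pm I+O(1/d)$. These matrices are symmetric, have equal diagonal entries and tend to $\overline E^1_\pm$. Step 1 therefore realizes them.

For $\iota=0$, equation (22) matches $[R_0\pm R_1]_S$, and we take $\tau=0$. For $\iota=1$, it matches $[R_2\pm R_1]_S$. Since $R_0=R_2+\mu^2I$, lag zero is then matched by the sensor variances

$$\tau_0^2=\max\{\mu'^2-\mu^2,0\},\qquad\tau_1^2=\max\{\mu^2-\mu'^2,0\},$$

which are $O(1/d)$. In every case, the relevant matrices $R^o_k$ agree up to $O(1/n)$. The parameters are within tolerance once $d$ exceeds a bound independent of $n$.

**Step 3: total variation.** Let $\Gamma_0,\Gamma_1$ be the covariances of the two observed trajectories. Set to zero the off-diagonal entries in rows and columns $1,2$ of $A$. This changes $A$ by at most $2/\sqrt d$ in Frobenius norm and preserves $\|A\|\le1-\mu$. It therefore changes $\mu(I-Z\otimes A)^{-1}$ by $O(d^{-1/2})$ in spectral norm, uniformly in $n$.

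After this change, nodes 1 and 2 are independent scalar autoregressions. Their coefficients and noise variances differ by $O(1/d)$ between the two networks. Thus

$$\|\Gamma_0-\Gamma_1\|=O(d^{-1/2})\quad\text{uniformly in }n.\tag{23}$$

It suffices to show that the total variation distance tends to zero along every sequence of pairs $(d,n)$ with $d\to\infty$. By passing to subsequences, we may assume that $n$ is constant or tends to infinity. If $n$ is constant, (14) and (23) give the claim for the entire Gaussian trajectories.

Suppose that $n\to\infty$. Let $X_k$ be the vector of distinct entries of the relevant sample covariances in network $k$, centered at the stationary values of network $0$ and multiplied by $\sqrt n$. Its dimension is at most $11$. By (16) and Step 2, $\mathbb EX_k\to0$.

For a unit vector $e$, the variable $e^T(X_k-\mathbb EX_k)$ has the law of $\sum_j\varrho_j(\xi_j^2-1)$. Here the $\xi_j$ are independent standard normal variables, and the $\varrho_j$ are the eigenvalues of $\sqrt n\,\Gamma_k^{1/2}M\Gamma_k^{1/2}$. By (14) and (15), there are constants $c_1,C_1>0$ with

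$$\max_j|\varrho_j|\le C_1/\sqrt n,\qquad c_1\le\sum_j\varrho_j^2\le C_1 .$$

The variance equals $2n\operatorname{Tr}[(M\Gamma_k)^2]$. By (15) and (23), it differs by $O(d^{-1/2})$ between the networks. Along a further subsequence, the covariance matrices of $X_0$ and $X_1$ thus have the same positive definite limit.

Since $\max_j|\varrho_j|\to0$, both characteristic functions converge pointwise to that of the corresponding centered Gaussian law. Once $\max_j\varrho_j^2\le c_1/24$, concavity of the logarithm bounds their moduli at the point $re$ by

$$\prod_j(1+4r^2\varrho_j^2)^{-1/4}\le(1+c_1r^2/6)^{-6}.$$

This bound is integrable in dimension at most $11$. By Fourier inversion and dominated convergence, both densities converge to the same Gaussian density. Scheffé's lemma now gives convergence in total variation. ∎

### 6.5 Proofs of Theorems 2 and 3

Suppose that $\sigma<1$ in (6). Consider the blocks

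$$B_0=(\sigma,\sigma,0),\qquad B_1=(\sigma s,\sigma\sqrt q,0).$$

The second is admissible because $\sqrt q\le s$ along the path, and it is empty if $s=0$. With $\zeta=z/\sigma$, a crossed $B_0$ contributes $1/(\zeta^2-1)$ and a straight $B_1$ contributes $s\zeta/(\zeta^2-q)$. By (5), the first exceeds the second by exactly one at both $z_\pm$.

**Theorem 3(a).** Design $0$ has $B_0$ crossed and $B_1$ split. Design $1$ has $B_0$ split and $B_1$ straight. The blocks are the same, their total mass is $\sigma(1+s)<1$, and (19) holds. Lemma 3 applies with $\varepsilon=0$.

**Theorem 2.** By lowering $\mu$ slightly and halving $\varepsilon$, we may assume that $\mu<\mu_c(\lambda)$, so $\sigma<1$. If $\lambda=1$, then $s=0$ and Theorem 3(a) applies. If $\lambda<1$, let design $0$ be $B_0$ crossed and let design $1$ be $B_1$ straight. Each has mass at most $\sigma<1$, and (19) holds. Lemma 3 gives the result.

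**Theorem 3(b).** Let $h=(v+1)/3<1$ and $\zeta(z)=1+(z-1)/h$. Attach the block $(h,h,1-h)$ crossed in design $0$ and straight in design $1$. With this block alone,

$$F_0-F_1-1=\frac{1-\zeta}{\zeta^2-1}-1=-\frac{\zeta+2}{\zeta+1}.$$

This vanishes at $z=-v$, where $\zeta=-2$. At $z=u$ we have $\zeta>1$, so it equals $-e_0$ with $1<e_0<3/2$.

Put $c=e_0u(u-1)/(u+v)$. Add the block $(c(v+1),0,1)$, straight in design $0$ and split in design $1$. Add also the block $(cv,0,0)$, split in design $0$ and straight in design $1$. Together they increase $F_0-F_1$ by

$$\frac{c(v+1)}{z-1}-\frac{cv}z=\frac{c\,(z+v)}{z(z-1)},$$

which is $0$ at $z=-v$ and $e_0$ at $z=u$. Hence (19) holds. The two designs have the same blocks, with total mass

$$h+c(2v+1)<\frac{v+1}3+3u(u-1)<1$$

by condition (b). Lemma 3 applies with $\varepsilon=0$. ∎
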